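# A power law for the final gaps of Stochastic Gradient Descent on a separable Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mignacco and Urbani observed that noisier versions of stochastic gradient descent (SGD) stop with fewer support vectors, and interpreted this as a wider decision boundary. We determine how large this effect can be in their model, a linear classifier trained with the unregularized squared hinge loss on a separable Gaussian mixture. We consider extensive mini batches, vanilla or persistent, and a learning rate below an explicit bound, and we send the dimension to infinity first. We prove that the fraction of samples ending within $h$ of the margin is $h^{\theta+o(1)}$ as $h\to0$. The same exponent governs the local entropy of solutions and the number of support vectors measured at finite precision. It is given by the persistence exponent of an explicit scalar recursion and does not depend on the sample ratio. We bound $\theta$ from above in closed form, which limits the widening that noise can produce. For data variance $\Delta$, batch fraction $b$ and persistence time $\tau$ with $\Delta b\tau\le1/4$, the bound is sharp up to an absolute constant and $\theta$ is of order $\Delta b(1-b)\tau$.

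*Introduction –* When a classifier can fit its training set, the algorithm decides which solution is returned. With the squared hinge loss the solutions form a polyhedron, and training approaches its boundary. The gaps by which the constraints are finally satisfied describe the geometry around the endpoint: many small gaps mean a narrow corner.

Mignacco and Urbani [1] studied this geometry for SGD and for its persistent variant (p-SGD) [2], using dynamical mean-field theory (DMFT) and simulations. They stopped training at tolerance $10^{-10}$ and took the remaining fraction of violated constraints as a proxy for a positive limiting fraction of support vectors. This proxy decreases with the noise. It is natural to ask how far the boundary can be widened in this way.

For full-batch gradient descent, simulations find a positive limiting fraction of contacts [3], and the long-time DMFT solution has been expressed in terms of it [4]. Power laws for small gaps are predicted at the jamming point of non-convex perceptrons [5]. On the rigorous side, DMFT describes SGD over finite times [6–8]. Randomized projection methods are known to converge linearly [9], to a face that generically involves at most as many constraints as there are weights [10]. These works do not give the small-gap behavior of SGD.

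In this work we obtain the exact exponent of that behavior, at every separable sample ratio, under the assumptions (H) below. We then bound the exponent in terms of the hyper-parameters. The proofs are in the appendices.

## I. Model and Methods

There are $M$ samples in dimension $N$, with $M/N\to\alpha>0$. After multiplication by its label and division by $\sqrt N$, sample $\mu$ is
$$\mathbf a_\mu=\mathbf v^*/N+\sqrt\Delta\,\mathbf z_\mu,\qquad \mathbf v^*=(1,\dots,1),\qquad \mathbf z_\mu\sim\mathcal N(0,I_N/N),$$
with independent $\mathbf z_\mu$. Given a margin $\kappa>0$, the residuals are $r_\mu(t)=\kappa-\mathbf a_\mu\cdot\mathbf w_t$. Training starts from $\mathbf w_0\sim\mathcal N(0,R_0I_N)$, with $R_0>0$, and follows
$$\mathbf w_{t+1}=\mathbf w_t+\eta\sum_\mu s_\mu(t)\,(r_\mu(t))_+\,\mathbf a_\mu,\qquad t=0,1,\dots\tag{1}$$

The $s_\mu$ are independent stationary Markov chains on $\{0,1\}$ with transition probabilities
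$$P(0,1)=\nu b,\qquad P(1,0)=\nu(1-b),\qquad \nu=\eta/(b\tau).$$
This is p-SGD with batch fraction $b$ and persistence time $\tau$. Vanilla SGD is the case $\tau=\eta/b$.

The separability threshold [11] is given by
$$1/\alpha_c=\min_{k\in\mathbb R}\mathbb E\big(g-k(g'+\Delta^{-1/2})\big)_+^2,\tag{2}$$
where $g,g'$ are independent standard Gaussians. We assume throughout that
$$\alpha<\alpha_c,\qquad 0<b<1,\qquad \eta/b\le\tau<\infty,\qquad \eta\big(\sqrt\alpha+\sqrt\Delta(1+\sqrt\alpha)\big)^2\le1.\tag{H}$$
We write $\gamma=\eta\Delta$. The last condition implies $\gamma(1+\alpha)<1$.

We study three observables, whose limits are constructed in Appendix C.

- $F$ is the distribution function of the limiting empirical law, as $N\to\infty$, of the final gaps $h_\mu=\mathbf a_\mu\cdot\mathbf w_\infty-\kappa$.
- $c(t)$ is the limiting fraction of violated constraints at step $t$. We compare it with the limiting loss per sample $\mathcal E(t)$.
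- $\Sigma_N(h)=N^{-1}\log\mathbb P_{\boldsymbol\xi}(\mathbf w_\infty+h\boldsymbol\xi\text{ satisfies all constraints})$, with $\boldsymbol\xi\sim\mathcal N(0,I_N)$, is the local entropy of solutions.

The exponent comes from an auxiliary process. For $p=1,2$, let $\rho_p^p$ be the largest eigenvalue of
$$B_p=P\,\mathrm{diag}\big(1,(1-\gamma)^p\big).$$
Thus $\rho_p$ is the decay rate in $L^p$ of the residual of an isolated sample. The other eigenvalue of $B_1$ is $\tilde\rho_1=(1-\nu)(1-\gamma)/\rho_1\in[0,\rho_1)$.

Let $(s_t)_{t\in\mathbb Z}$ be one stationary selection chain, and let $(\zeta_t)$ be independent standard Gaussians. Define
$$Z_t=\sum_{n\ge1}D_n\rho_2^{-n}\zeta_{t-n},\qquad D_n=\gamma\,\frac{\rho_1^n-\tilde\rho_1^n}{\rho_1-\tilde\rho_1},\tag{3}$$
$$Y_{t+1}=\rho_2^{-1}\big[Y_t-\gamma s_t(Y_t+Z_t)_+\big].\tag{4}$$
For vanilla SGD, $Z$ is a first-order autoregressive process. We set
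$$\vartheta=-\lim_{T\to\infty}\frac1T\log\mathbb P(Y_T\ge1\mid Y_0=1),\qquad \theta=\frac{\vartheta}{\log(1/\rho_2)}.\tag{5}$$
The limit exists by the usual subadditivity argument for persistence exponents; see [12] for a review of these exponents.

## II. Results

**Theorem 1.** *Under (H),*
$$F(h)=h^{\theta+o(1)}\quad(h\to0),\qquad c(t)=\mathcal E(t)^{\theta/2+o(1)}\quad(t\to\infty).$$
*Moreover, for every $\varepsilon>0$ and every sufficiently small $h>0$, with probability tending to one as $N\to\infty$,*
$$h^{\theta+\varepsilon}\le-\Sigma_N(h)\le h^{\theta-\varepsilon}.$$

A larger $\theta$ means a wider boundary in all three senses. The exponent depends only on $(\gamma,b,\nu)$, and not on $\alpha$, $\kappa$ or $R_0$. The next result says how large it can be.

**Theorem 2.** *Under (H),*
$$0<\theta\le\theta_+:=\frac{\log\rho_1}{\log\rho_2}-1 .$$
*There are absolute constants $C_1,C_2>0$ such that, if also $\Delta b\tau\le1/4$,*
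$$C_1\,\Delta b(1-b)\tau\le\theta\le\theta_+\le C_2\,\Delta b(1-b)\tau .$$

In particular, at least a fraction $h^{\theta_++o(1)}$ of the samples ends within $h$ of the margin. For vanilla SGD,
$$\theta_+=\frac{2\log(1-\gamma b)}{\log(1-2\gamma b+\gamma^2b)}-1\sim\frac{\gamma(1-b)}2\qquad(\gamma\to0).$$

The combination $b(1-b)\tau$ increases with persistence and is non-monotonic in the batch size. These are the trends that [1] reports for its measures of noise. In the geometry, however, this combination sets an exponent rather than a positive limit of $c(t)$.

The decay of $c(t)$ is slow. The parameters $\alpha=\Delta=0.5$, $\eta=0.2$, $b=0.3$, $\tau=2$ of [1] satisfy (H) and give $\theta_+\approx0.183$. At the asymptotic rate, halving $c(t)$ then costs more than three decades of loss.

The mechanism is as follows. At late times few constraints are active, and the loss decays at the rate of an isolated sample. An active sample still feels the others through a Gaussian field whose size is the square root of the loss. This field makes it overshoot the margin, and the overshoot cannot be undone. Equation (4) describes this competition in units of the shrinking field.

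## III. Discussion

Under (H), the width reached by SGD at small scales is described by one noise-dependent exponent, which has an explicit ceiling. Although the problem is convex, the gap distribution follows a power law throughout the separable phase. Support-vector counts taken at a fixed tolerance should therefore be supplemented by their logarithmic slope against the tolerance.

We have no closed form for $\theta$ itself, and we have not proved that it is monotone in $\tau$. The $o(1)$ terms are not claimed to be uniform in the parameters. Full-batch descent is excluded, and we make no statement about exactly tight constraints at finite $N$.

## Appendix A: Persistence of the auxiliary process

In the appendices, $C$ and $c$ denote positive constants that may depend on the parameters. For random variables, $\|\cdot\|$ is the $L^2$ norm. We write
$$\rho=\rho_2,\qquad \omega=\rho_1/\rho,\qquad \tilde\omega=\tilde\rho_1/\rho,\qquad m_t=1-\gamma s_t,\qquad \Pi_{k,l}=\prod_{k\le j<l}\frac{m_j}\rho .$$

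Let $\phi$ be the right Perron vector of $B_2$. Cauchy–Schwarz gives $B_1\sqrt\phi<\rho\sqrt\phi$ entrywise, because equality would force both $(1-\gamma i)^2\phi(i)$ and $\phi(i)$ to be constant. Hence $\omega<1$, so (3) converges. Perron–Frobenius also gives $\mathbb E\Pi_{k,l}\le C\omega^{l-k}$.

Let $\Phi^\delta_{k,l}(y)$ be the solution of (4) at time $l$, started from $y$ at time $k$, with $Z-\delta$ in place of $Z$. It is nondecreasing in $y$ and $\delta$, and nonincreasing in every $s_j$ and $\zeta_j$.

Since $\nu\le1$, the chain can be generated as an increasing function of independent uniform variables. Harris' inequality then shows that $p_T=\mathbb P(\Phi^0_{0,T}(1)\ge1)$ satisfies $p_{T+T'}\ge p_Tp_{T'}>0$. So (5) exists, and $p_T\le e^{-\vartheta T}$.

**Lemma 1.** *We have $\vartheta\le\log(1/\omega)$. As $T\to\infty$, uniformly in $y\ge0$,*
$$\mathbb P\big(\Phi^{-1/T}_{0,T}(1)\ge1\big)\ge e^{-\vartheta T-o(T)},\tag{A1}$$
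$$\mathbb E\big(\Phi^{1/T}_{0,T}(y)+2\big)_+\le(1+y)\,e^{-\vartheta T+o(T)}.\tag{A2}$$

*Proof.* The coefficients in (3) are nonnegative. Lowering each $\zeta_{t-1}$ by $\rho\delta_t/\gamma\ge0$ therefore lowers $Z_t$ by at least $\delta_t$. By the Gaussian shift formula and Hölder's inequality, lowering the field by $(\delta_t)$ raises the probability $p$ of ending at or above $1$ to at most
$$p^{1-\varepsilon}\exp\Big(C\varepsilon^{-1}\sum_t\delta_t^2\Big),\qquad 0<\varepsilon<1.\tag{A3}$$
Taking $\delta_t=1/T$ gives (A1).

Next we show that, uniformly in $n\le T$,
$$\mathbb P\big(\Phi^{1/T}_{0,n}(T^2)\ge-2\big)\le e^{-\vartheta n+o(T)}.\tag{A4}$$
On this event, $Y_t+3\rho^{n-t}$ starts at or below $T^2+3$ and ends at or above $1$. It solves (4) with the field lowered by $\delta_t=1/T+3\rho^{n-t}$, and $\sum\delta_t^2\le C$. By (A3) it suffices to bound $\mathbb P(\Phi^0_{0,n}(T^2+3)\ge1)$. A run of $n'=O(\log T)$ steps with $s=0$ takes $1$ above $T^2+3$ and has probability at least $T^{-C}$. Harris' inequality gives the bound $T^Cp_{n+n'}$, which proves (A4).

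Since $D_{n+1}\ge\rho_1D_n$, the correlation of $Z_0$ and $Z_n$ is at least $\omega^n$. A stationary Ornstein–Uhlenbeck process with correlation $\omega^{|t|}$ stays negative on $[0,T]$ with probability $\pi^{-1}\arcsin\omega^T$ [13]. Slepian's inequality thus gives $\mathbb P(Z_0,\dots,Z_{T-1}\le0)\ge\omega^T/\pi$. On this event a nonnegative $Y$ stays nonnegative. Comparison with (A4) yields $\omega\le e^{-\vartheta}$.

It remains to prove (A2). Put $Y_t=\Phi^{1/T}_{0,t}(y)$. We always have $Y_{t+1}\le Y_t/\rho$, so we may discard the event $\max_{t<T}|Z_t-1/T|>T$, whose probability is at most $e^{-cT^2}$. Off this event,
$$Y_{t+1}\le(1+C/T)\,m_tY_t/\rho\qquad\text{whenever }Y_t>T^2.$$
Also, $Y_T>-2$ implies $Y_t>-2$ for all $t\le T$. Decompose according to the first and last times $k\le l$ at which $Y\le T^2$. This gives
$$(Y_T+2)_+\le CT^2(1+y)\Big[\Pi_{0,T}+\sum_{0\le k\le l\le T}\Pi_{0,k}\,\mathbf 1\{\Phi^{1/T}_{k,l}(T^2)\ge-2\}\,\Pi_{l,T}\Big].$$
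The first term covers the case with no such time. In the sum, we used $1\le C(1+y)\Pi_{0,k}$ and $Y_T+2\le CT^2\Pi_{l,T}$.

The three factors involve $s$ on disjoint intervals, and only the middle one involves $Z$. Their joint law is at most $C$ times the product law. Now (A4) and $\omega\le e^{-\vartheta}$ give (A2). ∎

## Appendix B: Bounds on the exponent

We prove Theorem 2. Put $\ell=\log(1/\omega)$. Since $\theta_+=\ell/\log(1/\rho)$, Lemma 1 gives $\theta\le\theta_+$.

**Lower bound –** Rescale $Y$ and $Z$ by the same constant, so that $Z=Z'-Z''$ with
$$Z'_t=\sqrt\ell\sum_{n\ge1}\omega^n\zeta_{t-n},\qquad Z''_t=\sqrt\ell\sum_{n\ge1}\tilde\omega^n\zeta_{t-n}.$$
Then $(Y_t,s_{t-1},Z'_t,Z''_t)$ is a Markov chain, and a negative $Y$ stays negative. Let $n_0=\lceil1/\ell\rceil$ and $y_*=\gamma bn_0$. We use three facts:

(a) $\mathbb E[\Pi_{k,l}\mid s_{k-1}]\asymp\omega^{l-k}$, $\ \mathbb E[\Pi^2_{k,l}\mid s_{k-1}]\le C$, and $\rho,\omega\ge c$.

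(b) $\omega^j-\tilde\omega^j\ge c$ for $n_0\le j\le3n_0$.

(c) $\nu bn_0\ge c$.

They hold for any fixed parameters. All constants in the following argument depend only on those in (a)–(c).

Condition on a state at time $0$ with $Y_0\ge0$, and let $n=Kn_0$ for an integer $K\ge3$. Dropping the positive part in (4) gives
$$Y_n\le\Pi_{0,n}Y_0-\sum_{k<n}J_kZ_k,\qquad J_k=\gamma s_k\Pi_{k+1,n}/\rho.\tag{B1}$$
Since $\mathbb Es_k\le b+(1-\nu)^{k+1}$, facts (a) and (c) imply
$$\sum_k\mathbb EJ_k\le Cy_*,\qquad \sum_k\omega^k\,\mathbb EJ_k\le CKe^{-K}y_* .$$
Set $U=Y/y_*+|Z'|+|Z''|$. We have $\mathbb E|Z'_k|\le\omega^k|Z'_0|+1$, and likewise for $Z''$. For a large fixed $K$ it follows that
$$\mathbb E[U_n;Y_n\ge0]\le U_0/2+C_0.\tag{B2}$$

Let $J=\sum_{n-n_0\le k<n}J_k$. In this window $\mathbb Es_k\asymp b$ by (c), so $\mathbb EJ\ge cy_*$. For $k\le l$, Harris' inequality gives
$$\mathbb E[s_l\Pi_{k+1,l+1}\mid s_k=1]\le C\big(b+(1-\nu)^{l-k}\big).$$
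Hence $\mathbb EJ^2\le C\gamma^2bn_0(bn_0+1/\nu)\le Cy_*^2$. By Paley–Zygmund, $J\ge cy_*$ with probability at least $c$.

Given $s$, the right side of (B1) is Gaussian. The conditional covariances of the $Z_k$ are nonnegative, and by (b) they are at least $c$ inside the window. Its variance is therefore at least $cJ^2$. If $U_0\le4C_0$, Markov's inequality bounds its mean by $Cy_*$, outside an event of arbitrarily small constant probability. Thus $\mathbb P(Y_n<0)\ge p_*$ for a constant $p_*\in(0,1/4]$.

We finish with a standard weighted Lyapunov function (compare [14]):
$$V=\Big(1+\frac{p_*U}{2C_0}\Big)\mathbf 1\{Y\ge0\}.$$
If $U_0\le4C_0$, the killing bound and (B2) give $\mathbb EV_n\le(1-p_*/2)V_0$. Otherwise (B2) alone gives $\mathbb EV_n\le(1-p_*/6)V_0$. Therefore $\vartheta\ge p_*/(6n)\ge c\ell$, that is, $\theta\ge c\,\theta_+>0$.

**Uniformity –** Suppose $\gamma/\nu=\Delta b\tau\le1/4$, and put $x_0=-\log(1-\gamma)$. For $0\le x\le2x_0$, let $e^{\Lambda(x)}$ be the Perron root of $P\,\mathrm{diag}(1,e^{-x})$. It is at least $1-2\gamma$. Its right eigenvector is
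$$\phi(i)=\big(e^{\Lambda(x)}-(1-\nu)e^{-xi}\big)^{-1},$$
so $1\le\phi(0)/\phi(1)\le2$. This gives (a) with absolute constants.

Jensen's inequality gives $\rho_1\ge(1-\gamma)^b$. Hence $\ell\le\nu b/3$, which gives (c). Also $\tilde\omega/\omega\le(1-\nu)/(1-\gamma)\le1-3\nu/4$, which gives (b).

Finally, $-\Lambda'(x)$ and $\Lambda''(x)$ are the mean and asymptotic variance of the tilted chain $P(i,j)e^{-xj-\Lambda(x)}\phi(j)/\phi(i)$. Its switching probabilities satisfy $p\asymp\nu b$ and $p'\asymp\nu(1-b)$. Its determinant is nonnegative, so $p+p'\le1$. Thus, with absolute constants,
$$-\Lambda'=\frac p{p+p'}\asymp b,\qquad \Lambda''=\frac{pp'(2-p-p')}{(p+p')^3}\asymp\frac{b(1-b)}\nu .$$
Since $\ell=\Lambda(2x_0)/2-\Lambda(x_0)$ and $\log\rho=\Lambda(2x_0)/2$, we obtain $\theta_+\asymp\gamma(1-b)/\nu=\Delta b(1-b)\tau$. ∎

## Appendix C: Convergence of training and DMFT equations

**Convergence –** Let $A$ have rows $\mathbf a_\mu$. With probability tending to one,
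$$\|A\|\le\sqrt\alpha+\sqrt\Delta(1+\sqrt\alpha)+o(1),\qquad \|A^\top\boldsymbol\lambda\|\ge c\|\boldsymbol\lambda\|\quad\text{for all }\boldsymbol\lambda\ge0.$$
The first bound is the standard Gaussian norm estimate. For the second, separate the direction $\mathbf v^*$:
$$\|A^\top\boldsymbol\lambda\|^2=\frac\Delta N\big[(\boldsymbol\lambda\cdot\mathbf y)^2+\|\mathbf G^\top\boldsymbol\lambda\|^2\big].$$
Here $y_\mu=\Delta^{-1/2}+g'_\mu$, and $\mathbf G$ is an independent standard Gaussian $M\times(N-1)$ matrix. Take the minimizer $k$ in (2). With high probability, Gordon's min–max inequality [15] bounds the minimum of $\|\mathbf G^\top\boldsymbol\lambda\|+k\boldsymbol\lambda\cdot\mathbf y$ over unit $\boldsymbol\lambda\ge0$ from below by
$$\sqrt N-\|(\mathbf g-k\mathbf y)_+\|-o(\sqrt N)=\sqrt N\big(1-\sqrt{\alpha/\alpha_c}-o(1)\big).$$
Cauchy–Schwarz then gives the claim.

By Gordan's alternative, $A\mathbf d\ge\mathbf p$ is then solvable for every $\mathbf p$. Its least-norm solution is $\mathbf d=A^\top\boldsymbol\lambda$, with $\boldsymbol\lambda\ge0$ and $\|\mathbf d\|^2=\boldsymbol\lambda\cdot\mathbf p$. Hence
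$$A\mathbf d\ge\mathbf p,\qquad\|\mathbf d\|\le C\|\mathbf p_+\|.\tag{C1}$$
In particular, the distance from $\mathbf w_t$ to the solution set is comparable to $\|\mathbf r(t)_+\|$.

We now follow the argument of [9]. Expanding the square shows that step (1) reduces the squared distance to any solution by at least
$$\eta\,(2-\eta\|A\|^2)\sum_\mu s_\mu(t)\,r_\mu(t)_+^2 .$$
Each sample is selected with conditional probability at least $\nu b$. Therefore, given the data and the history that produced $\mathbf w_t$,
$$\mathbb E\|\mathbf r(j)_+\|^2\le Ce^{-c(j-t)}\|\mathbf r(t)_+\|^2,\qquad j\ge t.\tag{C2}$$
Thus $\mathbf w_\infty$ exists and is a solution. Moreover, $M^{-1}\|\mathbf r(\infty)-\mathbf r(t)\|^2\to0$ in probability, uniformly in $N$ on the above data event.

**Mean-field limit –** We use the following case of [6, Theorem 3.2], applied conditionally on the initialization and the selections. Let $\mathbf Z$ have rows $\mathbf z_\mu$, and let
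$$\mathbf w_{t+1}=\mathbf w_t+o_t\mathbf v^*+\mathbf Z^\top g_t(\mathbf Z\mathbf w_t).$$
Here $o_t$ is deterministic, and $g_t$ acts coordinatewise by a Lipschitz function depending on $s_\mu(t)$. Over any finite horizon, the empirical law of the coordinates of $(\mathbf Z\mathbf w_t)_t$ converges in probability, with second moments, to the law of $(\mathsf h_t)$. That of the weights converges to the law of $(w_t)$. These processes solve
$$\mathsf h_t=\chi_t+\sum_{k<t}R(t,k)\,g_k(\mathsf h_k),\qquad w_{t+1}=w_t+o_t+\xi_t+\alpha\sum_{k\le t}\mathbb E\Big[\frac{\partial g_t(\mathsf h_t)}{\partial\chi_k}\Big]w_k .$$
The response is $R(t,k)=\partial w_t/\partial\xi_k$. The processes $\chi$ and $\xi$ are centered Gaussian, with covariances $\mathbb Ew_tw_k$ and $\alpha\mathbb Eg_tg_k$.

Write $u_t=(r_t)_+$ and $f_t=s_tu_t$. Algorithm (1) has the above form with $g_t=\eta\sqrt\Delta f_t$. The only difference is that $o_t$ and the overlap $\mathbf v^*\cdot\mathbf w_t/N$ are empirical averages. By induction and Lipschitz continuity, they can be replaced by their limits $\eta\alpha\mathbb Ef_t$ and $\mathbb Ew_t$.

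Set $R(t,-1)=\partial w_t/\partial w_0$ and $f_{-1}=0$. Solving the linear equation for $w$ gives the limiting residual
$$r_t=G_t-\gamma\sum_{k<t}R(t,k)f_k,\qquad G_t=\kappa-\sum_{k=-1}^{t-1}R(t,k)\psi_k,\tag{C3}$$
$$R(k+1,k)=1,\qquad R(t+1,k)=R(t,k)+\alpha\gamma\,\mathbb E\frac{\partial f_t}{\partial\psi_k}\quad(t>k),\tag{C4}$$
$$\psi_{-1}=\sqrt{\Delta R_0}\,g,\qquad \psi_k=\gamma I(f_k)+\eta\alpha(1+\sqrt\Delta\,g')\,\mathbb Ef_k .$$
Here $I$ is a linear centered Gaussian process, indexed by square-integrable functions of the trajectory $(s,r)$, with $\mathbb E\,I(f)I(f')=\alpha\mathbb Eff'$. The objects $I,s,g,g'$ are independent. These equations determine the law of $(s,r)$ one step at a time.

Let $\bar s_t=P(s_{t-1},1)$, and define
$$\sigma_t=\sqrt\alpha\,\|(s_t-\bar s_t)u_t\|\asymp\|u_t\|,\qquad \zeta_t=-I\big((s_t-\bar s_t)u_t\big)/\sigma_t .$$
Let $\mathcal F_t$ be generated by $g$, $g'$, $s_{<t}$, and the values of $I$ on functions of $(s_{<t},r_{\le t})$. Martingale differences are orthogonal. Hence the $\zeta_j$ with $j\ge t$ are independent standard Gaussians, independent of $(\mathcal F_t,s)$.

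Moreover, $r_{t+1}-\gamma\sigma_t\zeta_t$ is independent of $\zeta_t$. By induction, $\sigma_t>0$ and $r_t$ has no atom. Thus $c(t)=\mathbb P(r_t>0)$ and $\mathcal E(t)=\frac12\|u_t\|^2\asymp\sigma_t^2$. Markov's inequality transfers (C2) to these deterministic limits:
$$\sigma_j\le Ce^{-c(j-t)}\sigma_t,\qquad j\ge t.\tag{C5}$$

**Sign of the memory –** Put $\bar c_t=\mathbb P(r_j>0\text{ for some }j\ge t)$.

**Lemma 2.** *$R(t,k)$ is nonnegative and nonincreasing in $t>k$. Its limit satisfies $R_\infty(k)\ge1-\alpha\bar c_k$ for $k\ge0$, and $\limsup_kR_\infty(k)>0$.*

*Proof.* Let $d_t=s_t\mathbf 1\{r_t>0\}$, $d=\mathrm{diag}(d_t)$ and $S(t,k)=-\partial r_t/\partial\psi_k$. As triangular matrices, $S=R-\gamma RdS=R-\gamma SdR$. Let $\nabla$ be the forward difference in $t$, and put $\Gamma=\alpha\gamma\,\mathbb E[d-\gamma dSd]$. Then (C4) gives
$$\nabla R=\mathrm{Id}-\Gamma R,\qquad\nabla S=\mathrm{Id}-\gamma dS-\Gamma S.\tag{C6}$$
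If row $t$ of $S$ is nonnegative, the off-diagonal entries in row $t$ of $\Gamma$ are nonpositive. Since $\gamma(1+\alpha)<1$, induction gives $R,S\ge0$. Monotonicity follows from (C4).

Summing the second equation of (C6) up to time $T$ gives
$$S(T+1,k)=1-\gamma\sum_{t\le T}d_tS(t,k)-\alpha\gamma\sum_{k<j\le T}\mathbb E\Big[d_j\Big(1-\gamma\sum_{t\le T}d_tS(t,j)\Big)\Big]S(j,k).$$
Downward induction on $k$ yields $\gamma\sum_td_tS(t,k)\le1$. Summing (C4) now gives $R_\infty(k)\ge1-\alpha\bar c_k$.

By (C5) and dominated convergence, almost surely and in $L^2$,
$$r_t\to r_\infty=\kappa-\sum_kR_\infty(k)(\psi_k+\gamma f_k)\le0 .$$
As $\kappa>0$, $R_\infty$ is not identically zero.

The weights $\delta_{tj}-\Gamma(t,j)$ for jumps $j\to t+1$ are nonnegative and sum over $t$ to at most one. By (C6), $R(t,k)$ is the probability that this killed chain, started at $k+1$, visits $t$. Conditioning on the first jump and letting $t\to\infty$ gives $R_\infty(k)\le\sup_{k'>k}R_\infty(k')$, with the value $R_\infty(k)$ attained or exceeded at some $k'>k$. Hence $\limsup R_\infty>0$. ∎

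By the uniform convergence after (C2), the empirical law of the final gaps converges to the law of $-r_\infty$. Thus $F(h)=\mathbb P(r_\infty\ge-h)$.

We decompose
$$r_t=x_t+\beta_t-e_t,\tag{C7}$$
$$x_t=G_\infty-\gamma\sum_{k<t}R_\infty(k)f_k,\qquad\beta_t=G_t-G_\infty,\qquad e_t=\gamma\sum_{k<t}[R(t,k)-R_\infty(k)]f_k .$$
Then $x_t$ decreases to $r_\infty$, the field $\beta_t$ is Gaussian, and the memory $e_t$ is nonnegative.

**Size of the memory –** Define
$$\varphi_j=\sum_{k<j}[R(j,k)-R(j+1,k)]\psi_k,\qquad\varphi'_j=\gamma\sum_{k<j}[R(j,k)-R(j+1,k)]f_k .$$
By (C4) and Gaussian integration by parts, $\mathrm{Var}\,\varphi_j=-\alpha\gamma\,\mathrm{Cov}(f_j,\varphi_j)$. Hölder's inequality then bounds the standard deviation of $\varphi_j$ by $C\|u_j\|_{8/7}$. The definition of $\psi$ also gives $\mathrm{Var}\,\varphi_j\ge\alpha\|\varphi'_j\|^2+\Delta(\mathbb E\varphi_j)^2$. Interpolating between $L^1$ and $L^2$, we get
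$$\|\varphi_j\|+\|\varphi'_j\|\le C(\mathbb Eu_j)^{3/4}\sigma_j^{1/4}.\tag{C8}$$

We also have
$$\beta_t=\sum_{j\ge t}(\psi_j-\varphi_j),\qquad 0\le e_t\le\sum_{j\ge t}\varphi'_j .\tag{C9}$$
In particular, $\beta_t$, $e_t$ and $x_t-r_\infty$ have norm at most $C\sigma_t$.

## Appendix D: Reduction to the auxiliary process at late times

**Lemma 3.** *$r_\infty<0$ almost surely, and therefore $\bar c_t\to0$.*

*Proof.* Let $E=\{r_\infty=0\}$. Take $t\to\infty$ along times with $R_\infty(t+1)\ge R_*>0$. Write
$$r_{t+1}=r'+\gamma\sigma_t\zeta_t,\qquad x_{t+1}=x'+\sigma'\zeta_t,$$
where $\sigma'$ is deterministic and $(r',x',\mathcal F_t,s)$ is independent of $\zeta_t$. Then $|\sigma'|\le\|\beta_t\|\le C\sigma_t$, and both $r'$ and $x'$ are within $C\sigma_t$ of $r_\infty$ in $L^2$. Hence the event $\mathcal T=\{r'\ge-K\sigma_t,\ x'\le K\sigma_t\}$ satisfies $\mathbb P(E\setminus\mathcal T)\le C/K^2$.

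We have $r_\infty\le x_{t+1}-\gamma R_*s_{t+1}u_{t+1}$. On $\mathcal T\cap\{s_{t+1}=1\}$, the right side is negative in either of the following cases, for some $K'$ depending on $K$ but not on $t$:

- $\sigma'\ge\gamma^2R_*\sigma_t/2$ and $\zeta_t\le-K'$;
- $\sigma'<\gamma^2R_*\sigma_t/2$ and $\zeta_t\ge K'$.

The variables $r',x'$ involve the selections only up to time $t$. So there is $p(K)>0$ such that every $E_t\in\mathcal F_t$ satisfies $\mathbb P(E_t\setminus E)\ge p(K)\,\mathbb P(E_t\cap\mathcal T)$. Choose $E_t$ with $\mathbb P(E_t\triangle E)\to0$. It follows that $\mathbb P(E)\le C/K^2$ for every $K$. ∎

**Lemma 4.** *Let $t$ be large and $\delta=\bar c_t^{1/4}$. Build $Z$ from (3), using the variables $\zeta_k$ of Appendix C for $k\ge t$ and fresh independent ones for $k<t$. Then, for all $j\ge t$,*
$$\|\beta_j-I(u_j)\|\le C\delta\sigma_j,\qquad\Big|\frac{\sigma_{j+1}}{\sigma_j}-\rho\Big|+\Big\|\frac{\beta_j}{\sigma_j}-Z_j\Big\|\le C\big(\delta+e^{-c(j-t)}\big).$$

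*Proof.* We have $r_{j+1}=r_j-\gamma f_j-\psi_j+\varphi_j+\varphi'_j$ and $(r_j-\gamma f_j)_+=m_ju_j$. Both $u_j$ and $u_{j+1}$ vanish outside an event of probability $\bar c_t$. Using $\|\psi_j\|_4\le C\sigma_j$, $\mathbb Eu_j\le C\delta^2\sigma_j$ and (C8), we obtain
$$\|u_{j+1}-m_ju_j\|\le C\delta\sigma_j.\tag{D1}$$
Since $\gamma\sum_{k\ge j}f_k=u_j+\sum_{k\ge j}(u_{k+1}-m_ku_k)$, the first claim follows from (C9).

By (D1), the row vector $v_j(i)=\mathbb E[u_j^2;s_{j-1}=i]$ obeys $v_{j+1}=v_jB_2+O(\delta\sigma_j^2)$. The positive matrix $B_2$ contracts Hilbert's projective metric. The direction of $v_j$ is therefore within $C(\delta+e^{-c(j-t)})$ of its left Perron vector. Since $\sigma_j^2=\alpha\sum_iv_j(i)P(i,0)P(i,1)$, the estimate on $\sigma_{j+1}/\sigma_j$ follows.

Let $H_n=B_1^n\mathbf 1$. The quantity $H_{n-1}(0)-(1-\gamma)H_{n-1}(1)$ is the difference of the entries of $(\mathrm{diag}(1,1-\gamma)P)^n\mathbf 1$. This difference is a linear combination of $\rho_1^n$ and $\tilde\rho_1^n$, with values $0$ and $\gamma$ at $n=0$ and $n=1$. It therefore equals $D_n$. Telescoping $u_kH_{j-k}(s_{k-1})$ gives
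$$u_j=u_tH_{j-t}(s_{t-1})+\sum_{k=t}^{j-1}\Big[(u_{k+1}-m_ku_k)H_{j-k-1}(s_k)-D_{j-k}(s_k-\bar s_k)u_k\Big].$$

We have $H_n,D_n\le C\rho_1^n$. For small $\delta$, the ratio estimate and $\rho_1<\rho$ give $\rho_1^{j-k}\sigma_k\le Ce^{-c(j-k)}\sigma_j$. Applying $I$ and using (D1), we find
$$I(u_j)=\sum_{k=t}^{j-1}D_{j-k}\sigma_k\zeta_k+O\big((\delta+e^{-c(j-t)})\sigma_j\big)\quad\text{in }L^2.$$
Replacing $\sigma_k/\sigma_j$ by $\rho^{k-j}$ costs at most $C\sum_k(j-k)e^{-c(j-k)}(\delta+e^{-c(k-t)})$. The terms of $Z_j$ with $k<t$ have norm at most $C\omega^{j-t}$. Both errors are of the required size. ∎

Lemmas 3 and 4 give $\sigma_{t+1}/\sigma_t\to\rho$. We will also use
$$\hat x_t=x_t+\beta_t-I(u_t)=r_t+e_t-I(u_t).\tag{D2}$$
This variable is $\mathcal F_t$-measurable, and $\hat x_t-x_t$ is Gaussian with norm at most $C\bar c_t^{1/4}\sigma_t$.

The field $Z$ of Lemma 4 is independent of $(\mathcal F_t,s)$. Given $\mathcal F_t$, the law of the future selections has density between $c$ and $C$ with respect to the stationary law.

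## Appendix E: Computation of the exponent

**Upper bound –** Let $Q_t=\mathbb E(1+x_t/\sigma_t)_+$. The integrand is bounded in $L^2$ and, by Lemma 3, eventually zero almost surely. So $Q_t\to0$.

Suppose that $t$ is large and $Q_t\le q$, with $q>0$ small. Put
$$T=\big\lceil\sqrt{\log(1/q)}\,\big\rceil,\quad n=\lceil\sqrt T\,\rceil,\quad t_1=t+n,\quad t_2=t+2n,\quad t_3=t_2+T .$$
With these choices, $e^{CT}=q^{-o(1)}$, while $\exp(-e^{cn})$ is smaller than any power of $q$.

For $j\ge t_1$ we have $r_j\le x_t+\beta_j$, where $\beta_j$ is Gaussian with norm at most $Ce^{-c(j-t)}\sigma_t$. Also $\mathbb P(x_t\ge-\sigma_t/2)\le2q$. Gaussian tails, followed by (C8) and (C9), give
$$\bar c_{t_1}\le3q,\qquad\mathbb Eu_j\le2q\sigma_t,\qquad\|e_j\|\le Cq^{3/4}\sigma_t\qquad(j\ge t_1).\tag{E1}$$

Apply Lemma 4 from time $t_1$, and set $\sigma_j^*=\sigma_{t_2}\rho^{j-t_2}$. For $t_2\le j\le t_3$, both $|\sigma_j/\sigma^*_j-1|$ and $\|\beta_j/\sigma_j^*-Z_j\|$ are at most $CTe^{-cn}$. By Gaussian tails, the event
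$$\mathcal G=\big\{|\hat x_{t_1}-x_{t_1}|\le\sigma_{t_3}\big\}\cap\big\{\beta_j\ge\sigma_j^*(Z_j-1/T)\text{ for }t_2\le j<t_3\big\}$$
fails with probability at most $q^4$.

By (C7),
$$x_{j+1}=x_j-\gamma R_\infty(j)s_ju_j\le x_j-\gamma s_j(x_j+\beta_j)_++e_j+(1-R_\infty(j))u_j .$$
The map $x\mapsto x-\gamma s(x+\beta)_+$ is nondecreasing and 1-Lipschitz, and it is nonincreasing in $\beta$. Hence, on $\mathcal G$,
$$x_{t_3}\le\sigma^*_{t_3}\Phi^{1/T}_{t_2,t_3}(y)+W,$$
$$y=\frac{(\hat x_{t_1}+\sigma_{t_3})_+}{\sigma_{t_2}},\qquad W=\sum_{j=t_2}^{t_3-1}\big[e_j+(1-R_\infty(j))u_j\big].$$
Lemma 2 and (E1) give $\|W\|\le CTq^{3/4}\sigma_t$.

On $\mathcal G$, the integrand of $Q_{t_3}$ vanishes outside $E=\{\hat x_{t_1}>-2\sigma_{t_3}\}\in\mathcal F_{t_1}$. Since $x_{t_1}\le x_t$, the assumption $Q_t\le q$ and the Gaussian tail of $\hat x_{t_1}-x_{t_1}$ give
$$\mathbb P(E)\le3q,\qquad\mathbb Ey\le2q\sigma_t/\sigma_{t_2}\le qe^{Cn}.$$
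Apply (A2) conditionally on $\mathcal F_{t_1}$, and use Cauchy–Schwarz for $W\mathbf 1_E$ and for $\mathcal G^c$. The result is
$$Q_{t_3}\le qe^{-\vartheta T+o(T)}+e^{CT}q^{5/4}+Cq^2\le q\,e^{-(\vartheta-o(1))(t_3-t)},$$
where $o(1)\to0$ as $q\to0$, uniformly in large $t$.

By Theorem 2, $\vartheta>0$. Fix $0<\varepsilon<\vartheta$ and iterate. We obtain $Q_t\le C_\varepsilon e^{-(\vartheta-\varepsilon)t}$ along a sequence of times with spacings $O(\sqrt t)$. Combining this with (E1) and $F(\sigma_t/2)\le2Q_t$ gives, for all $t\to\infty$,
$$F(\sigma_t)+\bar c_t\le e^{-\vartheta t+o(t)},\qquad\|e_t\|\le\sigma_te^{-3\vartheta t/4+o(t)}.\tag{E2}$$

**Lower bound –** Given a large time $t'$, put $t=\lfloor\sqrt{t'}\rfloor$ and $T=t'-3t$.

By (E2), $\mathbb E[u_t^2;u_t\le t\sigma_t]\le t^2\sigma_t^2\bar c_t=o(\sigma_t^2)$. Also $u_t\le|G_t|$, so $\mathbb Eu_t^4\le C$. Cauchy–Schwarz gives $\mathbb P(u_t>t\sigma_t)\ge c\sigma_t^4$. Since $\hat x_t\ge r_t-I(u_t)$,
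$$\mathbb P(\hat x_t\ge2\sigma_t)\ge c\sigma_t^4-e^{-ct^2}\ge e^{-Ct}.$$

Apply Lemma 4 from time $t$, now with $\sigma^*_j=\sigma_{2t}\rho^{j-2t}$. By (E2) its errors are at most $e^{-ct}$ for $j\ge2t$. Outside an event of probability at most $\exp(-e^{ct})$, we therefore have
$$|\hat x_t-x_t|\le\sigma_t,\qquad\beta_j\le\sigma_j^*(Z_j+1/T)\quad(2t\le j<2t+T).$$

Require in addition that:

- $\hat x_t\ge2\sigma_t$;
- $s_j=0$ for $t\le j<2t$ and for $2t+T\le j<t'$;
- $\Phi^{-1/T}_{2t,2t+T}(1)\ge1$.

By (A1) and the independence properties after (D2), these requirements have joint probability at least $e^{-\vartheta t'-o(t')}$.

Because $e_j\ge0$ and $R_\infty\le1$,
$$x_{j+1}\ge x_j-\gamma s_j(x_j+\beta_j)_+\ge\min(x_j,-\beta_j).\tag{E3}$$
On the above events, $x_{2t}=x_t\ge\sigma_{2t}$. The first inequality in (E3) then gives $x_{t'}=x_{2t+T}\ge\sigma^*_{2t+T}\ge2t'\sigma_{t'}$. Renaming $t'$ as $t$, we have shown that
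$$\mathbb P(x_t\ge2t\sigma_t)\ge e^{-\vartheta t-o(t)}.$$

Except with probability $e^{-ct^2}$, we have $\sup_{j\ge t}|\beta_j|\le t\sigma_t$. If also $x_t\ge2t\sigma_t$, the second inequality in (E3) gives $r_\infty\ge-t\sigma_t$. In the same situation, (C7) gives $r_t>0$ unless $e_t\ge\sigma_t$. By (E2), that exception has probability at most $e^{-3\vartheta t/2+o(t)}$. Hence
$$F(t\sigma_t)\ge e^{-\vartheta t-o(t)},\qquad c(t)\ge e^{-\vartheta t-o(t)}.$$

Since $\sigma_t=\rho^{t+o(t)}$, $\mathcal E(t)\asymp\sigma_t^2$ and $F$ is monotone, these bounds and (E2) prove the first two assertions of Theorem 1.

## Appendix F: Local entropy at the end of training

We work on the high-probability event of Appendix C, and also assume $\Delta/2\le\|\mathbf a_\mu\|^2\le2\Delta$ for every $\mu$.

Let $\mathcal B=\{\mu:h_\mu\le h\}$. With high probability, $|\mathcal B|\ge MF(h/2)/2$. If $\mathbf w_\infty+h\boldsymbol\xi$ is a solution, then
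$$\sum_{\mu\in\mathcal B}(-1-\mathbf a_\mu\cdot\boldsymbol\xi)_+=0 .$$
This function of $\boldsymbol\xi$ has mean at least $c|\mathcal B|$ and Lipschitz constant at most $\|A\||\mathcal B|^{1/2}$. Gaussian concentration gives $-\Sigma_N(h)\ge cF(h/2)$.

For the converse, put $K=\log(1/h)$ and apply (C1) with $p_\mu=K-h_\mu/h$. With high probability, the resulting vector satisfies $\|\mathbf d\|^2\le CK^2MF(Kh)$. The point $\mathbf w_\infty+h\boldsymbol\xi$ is a solution whenever $\boldsymbol\xi-\mathbf d$ lies in the symmetric set
$$\mathcal K=\{\mathbf z:|\mathbf a_\mu\cdot\mathbf z|\le K\text{ for all }\mu\}.$$
The Gaussian shift formula, symmetry and Šidák's inequality [16] give
$$\mathbb P(\boldsymbol\xi-\mathbf d\in\mathcal K)\ge e^{-\|\mathbf d\|^2/2}\prod_\mu\mathbb P(|\mathbf a_\mu\cdot\boldsymbol\xi|\le K).$$
Hence $-\Sigma_N(h)\le CK^2F(Kh)+Ce^{-cK^2}$. Both bounds are $h^{\theta+o(1)}$, which completes the proof of Theorem 1. ∎
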